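# REFLECTED AND STAGGERED INTERPOLATION FOR LINE SEARCH: CONVERGENCE RATES AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study deterministic line search near a nondegenerate minimizer of a smooth function, given bounds on the initial error and on the derivatives. Step $k$ supplies $s_k$ pieces of Hermite data. For every sequence $s_1,\dots,s_N$ we determine the best worst-case order exactly. It is attained with any class of interpolating functions having bounded derivatives, and it can exceed the order given by the classical error recursion. With $N\ge3$ function values it is $2F_{N-1}$, against the Fibonacci number $F_N$. When $(f,f')$ alternates with $f$, the best rate per pair of steps is $4$, against $2+\sqrt3$. We find the best efficiency index for every ratio of the costs of these two evaluations. We also raise the rate of Barzilai and Ben-Tal without adding evaluations, whenever derivatives and memory are used, by evaluating the function and its derivatives at different points. This last rate is not claimed to be optimal.

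**KEY WORDS:** Line search, nonpolynomial interpolation, convergence rates, optimal order, efficiency index.

## 1. INTRODUCTION

Descent methods in several variables call repeatedly on a one-dimensional routine. Its task is to locate a solution $\alpha$ of

$$f'(x)=0\tag{1}$$

with $f''(\alpha)>0$. Fast routines replace $f$ by an interpolating function $T$ and move to a stationary point of $T$.

Suppose that $T$ matches $f,\dots,f^{(s-1)}$ at the latest $n+1$ points. Tamir [9, 10] found that for polynomial $T$ the rate of convergence is the positive root $p$ of

$$t^{n+1}=(s-1)t^n+s\sum_{j=0}^{n-1}t^j.\tag{2}$$

Barzilai and Ben-Tal [1, Theorem 5] obtained a rate of at least $p$ for any sufficiently smooth class of interpolating functions, provided the interpolants exist and their error coefficients stay bounded. As $n$ grows, $p$ increases to

$$\lambda_s=\tfrac12\left(s+\sqrt{s^2+4}\right).\tag{3}$$

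Cassel [4] gives explicit barycentric schemes approaching $\lambda_1$ and $\lambda_2$. We know of no better published rates for these data.

In these algorithms every step collects the same data, and collects them at the current estimate of $\alpha$. For root finding, the effect of lifting such restrictions is understood. Brent, Winograd and Wolfe [3] proved interpolation optimal among methods with memory. The conjecture of Kung and Traub [8] on methods without memory was proved for Hermite data by Woźniakowski [12], and in general by Colbrook [5]. For evaluations in groups of sizes $s_1,\dots,s_N$, Colbrook bounds the order by $s_1\prod_{k\ge2}(s_k+1)$, which is what ordinary interpolation achieves. We will see that line search behaves differently.

We use the following model. An *algorithm* starts from a point $z_0$ and a bound $\varepsilon\ge|z_0-\alpha|$. At step $k$ it selects $s_k$ *nodes*, not necessarily distinct, by any deterministic rule based on the earlier data. Let $W_k$ be the monic polynomial of degree $r_k=s_1+\dots+s_k$ whose zeros are all the nodes selected so far. At each zero of $W_k$ of multiplicity $m$, the algorithm learns $f,\dots,f^{(m-1)}$. It then produces an estimate $z_k$.

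We call $\mathbf s=(s_1,\dots,s_N)$ the *schedule*. A step may consist of $f,\dots,f^{(s_k-1)}$ at one point, as in [1], or of $s_k$ function values computed in parallel. By the *rate* of a sequence $a_j\to\alpha$ we mean $\liminf_j\bigl|\log|a_j-\alpha|\bigr|^{1/j}$. We say that the *Q-rate is exactly* $q$ if $|a_{j+1}-\alpha|/|a_j-\alpha|^q$ stays between two positive constants.

Besides nodes near the current estimate $z=z_{k-1}$, we use the *reflected node*

$$x=z+\frac{W_{k-1}(z)}{W_{k-1}'(z)}.\tag{4}$$

It is a poor approximation to $\alpha$, but it makes $W_k'(z)=0$. Our main result is that these two kinds of nodes suffice to attain the optimal order for every schedule.

Several ingredients are borrowed. It is classical that numerical differentiation gains accuracy at the zeros of $W_k'$. Jarratt [6] and Brent [2] placed nodes so as to cancel error terms in root finding. Closest to (4) is the work of Kacewicz [7], who obtained order $m+3$ for a zero of $g$ from $g,\dots,g^{(m)}$ and one suitably chosen integral of $g$. With $g=f'$, this is essentially the two-step schedule $(s,1)$ with $s\ge3$. Our lower bound uses successive perturbations that preserve earlier data, as in [3], and keeps the solution away from finitely many polynomial zeros, as in [5]. What we add is an exact account of how much cancellation is possible, and of what it costs in later steps.

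Section 2 contains the main theorem and some explicit cases. Section 3 determines when a derivative is worth its cost. Section 4 gives two algorithms with fixed memory. The second uses the same evaluations per iteration as [1], and has a rate greater than $p$ for all $s\ge2$, $n\ge1$. Examples and remarks follow in sections 5 and 6.

## 2. OPTIMAL RATES OF CONVERGENCE

Let $J=[-\frac12,\frac12]$, and let $\mathcal T$ be a class of interpolating functions. We denote by $r$ the largest number of conditions imposed on an interpolant.

**Assumption 1.**

(a) $f\in C^{r+1}(J)$, $f'(\alpha)=0$ and $|\alpha|\le\frac14$. On $J$ we have $f''\ge1/M$, and $|f^{(j)}|\le M$ for $1\le j\le r+1$.

(b) Whenever $m$ interpolation conditions are imposed, $\mathcal T$ supplies a function $T\in C^{m+1}(J)$ satisfying them, with $|T^{(m)}|,|T^{(m+1)}|\le M$.

Part (b) is automatic for polynomials of degree less than $m$. To *estimate on* a closed interval $I$ will mean to choose a minimizer of $|T'|$ on $I$. We begin with a standard error bound.

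**Theorem 1.** Under Assumption 1, let $T$ interpolate $f$ at the zeros of a monic polynomial $W$ of degree $m\le r$, all lying in $J$. Let $\alpha\in I\subset J$, and let $z$ be the estimate on $I$. Then

$$|z-\alpha|\le2M\max_I|f'-T'|\le4M^2\max_I\bigl(|W|+|W'|\bigr).\tag{5}$$

The first inequality holds for any $T\in C^1(J)$.

*Proof.* Put $h=f-T$ and $E=\max_I|h'|$. Then

$$|z-\alpha|/M\le|f'(z)|\le|T'(z)|+E\le|T'(\alpha)|+E\le2E.$$

If $X$ is the list of nodes, then $h(t)=h[X,t]W(t)$. Hence $h'(t)=h[X,t]W'(t)+h[X,t,t]W(t)$, and both divided differences are bounded by $2M$. □

We describe the progress of a search by three exponents $(u,S,d)$. The error will be of size $\varepsilon^u$, the number $|W_k(\alpha)|$ of size $\varepsilon^S$, and the distance from $\alpha$ to the nearest node of size $\varepsilon^d$.

A *word* for $\mathbf s$ is a string of $N$ letters, each $\mathsf G$ (greedy) or $\mathsf R$ (reflected). The letter $\mathsf R$ is allowed in position $k$ only if $s_k=1$, $r_{k-1}\ge2$, and the preceding letter is $\mathsf G$. Starting from $(u_0,S_0,d_0)=(1,0,0)$, the $k$th letter produces the state $(u_k,S_k,d_k)$ by the rule

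$$\begin{aligned}\mathsf G:\ &(u,S,d)\mapsto\bigl(\max\{1,S+(s_k-1)u\},\ S+s_ku,\ u\bigr),\\ \mathsf R:\ &(u,S,d)\mapsto\bigl(\min\{2u,S+d\},\ S+d,\ d\bigr).\end{aligned}\tag{6}$$

We define

$$U(\mathbf s)=\text{the largest value of }u_N\text{ over all words for }\mathbf s.$$

By induction, $u_k$ and $d_k$ are nondecreasing, and for $k\ge1$

$$1\le d_k\le u_k\le S_k\le2u_k,\qquad S_k=\sum_{j\le k}s_jd_j.\tag{7}$$

The maximum with $1$ in (6) matters only when $r_k=1$. Moreover,

$$S_k=u_k+d_k\ \text{ after a }\mathsf G\text{ with }r_k\ge2,\qquad u_k>d_k\ \text{ after an }\mathsf R.\tag{8}$$

The word $\mathsf{GG}\cdots\mathsf G$ gives $u_k=s_ku_{k-1}+u_{k-2}$ for $k\ge3$. This is the classical error recursion with full memory, and for constant $s_k$ it leads to (3). We denote its final value by $U_0(\mathbf s)$.

**Theorem 2.** Let Assumption 1 hold with $r=r_N$. There are constants $K,\bar\varepsilon>0$, depending only on $\mathbf s$ and $M$, and an algorithm with schedule $\mathbf s$ and interpolants from $\mathcal T$, such that $|z_0-\alpha|\le\varepsilon\le\bar\varepsilon$ implies

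$$|z_N-\alpha|\le K\varepsilon^{U(\mathbf s)}.$$

*Proof.* Take a word attaining $U(\mathbf s)$. If an $\mathsf R$ is applied to a state with $u=d$, then by (8) it has the same effect as $\mathsf G$, and we replace it by $\mathsf G$. Thus $u_{k-1}>d_{k-1}$ whenever letter $k$ is $\mathsf R$.

Put $\ell_k=K_k\varepsilon^{u_k}$ and $I_k=[z_k-\ell_k,z_k+\ell_k]$, where $K_0=1$ and the other $K_k$ are fixed below. At a $\mathsf G$ step, select any $s_k$ nodes in

$$[z_{k-1}+2\ell_{k-1},\ z_{k-1}+3\ell_{k-1}].$$

At an $\mathsf R$ step, select the node (4). In both cases interpolate at all the nodes, and let $z_k$ be the estimate on $I_{k-1}$.

We prove by induction that $\alpha\in I_k$, and that each node $x$ of step $k$ satisfies $|x-\alpha|\asymp\varepsilon^{d_k}$, with $x>\alpha$ for $\mathsf G$ and $x<\alpha$ for $\mathsf R$. The implied constants depend only on $\mathbf s$ and $M$. In particular, all nodes and intervals lie in $J$ for small $\varepsilon$.

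For a $\mathsf G$ step we have $\ell_{k-1}\le x-\alpha\le4\ell_{k-1}$ and $d_k=u_{k-1}$, as required.

For an $\mathsf R$ step, $z=z_{k-1}$ satisfies $z-\alpha=o(\varepsilon^{d_{k-1}})$. Consider

$$-\frac{W_{k-1}'(z)}{W_{k-1}(z)}=\sum_y\frac1{y-z},$$

where $y$ runs over the earlier nodes. The nodes of $\mathsf G$ steps give positive terms. Their sum is $\asymp\varepsilon^{-d_{k-1}}$, because step $k-1$ is such a step. An earlier $\mathsf R$ step $j$ has $d_j<u_j=d_{j+1}\le d_{k-1}$, so its term is of smaller order. Therefore (4) is well defined, and $\alpha-x\asymp\varepsilon^{d_{k-1}}=\varepsilon^{d_k}$. This also shows that $x$ differs from all earlier nodes.

In either case $d_j\le d_k\le u_{k-1}$ for $j\le k$. On $I_{k-1}$, a linear factor of $W_k$ coming from step $j$ is thus $O(\varepsilon^{d_j})$. By (7),

$$\max_{I_{k-1}}|W_k^{(i)}|=O(\varepsilon^{S_k-id_k}),\qquad i=0,1,2.\tag{9}$$

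For a $\mathsf G$ step with $r_k\ge2$, relations (5), (8) and (9) give $z_k-\alpha=O(\varepsilon^{u_k})$. If $r_k=1$, the same bound follows from $z_1\in I_0$.

For an $\mathsf R$ step, $W_k'$ vanishes at the center of $I_{k-1}$, and $S_k-2d_k=u_{k-1}$ by (8). Hence (9) with $i=2$ gives $W_k'=O(\varepsilon^{2u_{k-1}})$ on $I_{k-1}$. Together with $W_k=O(\varepsilon^{S_k})$ and (5), this again gives $z_k-\alpha=O(\varepsilon^{u_k})$.

Taking $K_k$ to be the implied constant completes the induction. □

We next show that no other choice of nodes does better, even if the $s_k$ themselves are chosen adaptively.

**Theorem 3.** For every $\bar s$ there is a constant $C$ with the following property. Take any algorithm with $s_k\le\bar s$ for all $k$, started from $z_0=0$ and $0<\varepsilon\le\frac14$. There is an $f\in C^\infty(J)$, with $f''\ge1$, $|f^{(j)}|\le3$ for all $j$, and $|\alpha|\le\varepsilon$, on which

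$$|z_k-\alpha|\ge\bigl(e^{-Ck^3}\varepsilon\bigr)^{U(s_1,\dots,s_k)}\qquad\text{for all }k\ge1.\tag{10}$$

*Proof.* At stage $k$ we will have a polynomial $f_k$ with minimizer $\alpha_k$, a number $0<\varepsilon_k\le\varepsilon$, and a word for $(s_1,\dots,s_k)$ with final state $(u,S,d)$. The nodes selected in the first $k$ steps on $f_k$ will satisfy

$$\max\{|W_k(\alpha_k)|,|W_k'(\alpha_k)|\}\ge\varepsilon_k^u,\qquad|W_k(\alpha_k)|\ge\varepsilon_k^S,\qquad|\alpha_k-x|\ge\varepsilon_k^d\ \text{ for every node }x.\tag{11}$$

We start with $f_0(x)=x^2$, $\alpha_0=0$, $\varepsilon_0=\varepsilon$ and $W_0=1$. Every correction $h_k=f_{k+1}-f_k$ will be divisible by $W_k$ and satisfy

$$|h_k^{(j)}|\le2^{-k-1}\quad\text{on }J,\qquad j\ge0.\tag{12}$$

In particular $1\le f_k''\le3$.

Running the algorithm on $f_k$ determines $z_k$ and the $s=s_{k+1}$ new nodes. Write $W=W_k$, $V=W_{k+1}$ and $m=\deg V\le\bar s(k+1)$. The notation $A\gtrsim B$ will mean $A\ge e^{-C'(k+1)^2}B$, with $C'$ depending only on $\bar s$.

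*Moving the minimizer.* Put

$$\ell_k=\frac{2^{-k-1}\varepsilon_k^u}{3\,m!\,(5m)^m}\gtrsim\varepsilon_k^u.$$

Let $Z$ consist of $z_k$ and the zeros of $V$, $V'$ and, if $k\ge1$, $W'$. It has at most $3m$ points, all real. Their neighborhoods of radius $\ell_k/(4m)$ have total length less than $2\ell_k$. We can therefore choose $t$ with

$$|t-\alpha_k|\le\ell_k,\qquad\operatorname{dist}(t,Z)\ge\ell_k/(4m).\tag{13}$$

For $\zeta\in Z$ we then have $|\alpha_k-\zeta|\le5m|t-\zeta|$. By factoring $W$ and $W'$, we see that (11) remains true with $t$ in place of $\alpha_k$ if its right sides are multiplied by $(5m)^{-m}$.

Take $h_k(x)=bW(x)$ if $|W'(t)|\ge|W(t)|$, and $h_k(x)=b(x-t)W(x)$ otherwise. Choose $b$ so that $h_k'(t)=-f_k'(t)$. Since $|f_k'(t)|\le3\ell_k$, we have $|b|\le2^{-k-1}/m!$. The polynomial multiplying $b$ has at most $m$ monic linear factors, each bounded by $1$ on $J$. This proves (12).

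Thus $\alpha_{k+1}=t$, and $|t|\le\sum_{j\le k}\ell_j\le\varepsilon$. The data of the first $k$ steps are unchanged, and so are the nodes of step $k+1$.

*A limit on cancellation.* Let $\delta$ be the distance from $t$ to the nearest new node, so that $\ell_k/(4m)\le\delta\le1$. On the interval $|\tau-t|\le\ell_k/(8m)$, the function $\sigma=V'/V$ has no zero or pole, and

$$-\sigma'(\tau)=\sum_{V(x)=0}(\tau-x)^{-2}\ge(2\delta)^{-2},$$

the zeros being counted with multiplicity. Since $\sigma$ does not change sign there, $|\sigma(t)|\ge\ell_k/(32m\delta^2)$. Consequently

$$|V(t)|\ge|W(t)|\,\delta^s,\qquad|V'(t)|\gtrsim|W(t)|\,\ell_k\,\delta^{s-2}.\tag{14}$$

*Extending the word.* We claim that (11) holds for $V$ at $t$, with $\gtrsim$ in place of $\ge$, with the same base $\varepsilon_k$, and with the state of some word for $(s_1,\dots,s_{k+1})$.

By (13) and (14), we always have $|V(t)|\gtrsim\varepsilon_k^{S+su}$, and all nodes are at distance $\gtrsim\varepsilon_k^u$ from $t$. We may therefore append $\mathsf G$ whenever

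$$|V'(t)|\gtrsim\varepsilon_k^{S+(s-1)u}.\tag{15}$$

For $s\ge2$, this follows from (14).

Let $s=1$, with new node $x$. Then $V'(t)=W(t)+(t-x)W'(t)$. Hence $|V'(t)|\ge|W(t)|/2$, and (15) holds, unless

$$\tfrac12|W(t)|<\delta|W'(t)|<2|W(t)|.\tag{16}$$

Suppose that (16) holds, which forces $k\ge1$. The old nodes are at distance $\gtrsim\varepsilon_k^d$ from $t$, so $|W(t)/W'(t)|\gtrsim\varepsilon_k^d$. By (16), $\delta\gtrsim\varepsilon_k^d$. Also $|W'(t)|>|W(t)|/2$, so $|W'(t)|\gtrsim\varepsilon_k^u$. Now (14) and (16) yield

$$|V(t)|\gtrsim\varepsilon_k^{S+d},\qquad|V'(t)|\gtrsim|W'(t)|\,\ell_k\gtrsim\varepsilon_k^{2u}.\tag{17}$$

These are the bounds belonging to the map $\mathsf R$. If that letter is allowed, we append it. It is forbidden in two cases.

If $r_k=1$, then $W'=1$, and (17) gives $|V'(t)|\gtrsim\varepsilon_k^u\ge\varepsilon_k^S$. So (15) holds after all.

Otherwise the current word is $\omega\mathsf R$. Let $(\bar u,\bar S,\bar d)$ be the state of $\omega$. By (8), $\bar S=\bar u+\bar d\ge2\bar d$. Two applications of the map $\mathsf R$ give a state which is, coordinate by coordinate, at most

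$$(\bar S+2\bar d,\ \bar S+2\bar d,\ \bar d)\le\bigl(\min\{2\bar S,\bar S+2\bar u\},\ \bar S+2\bar u,\ \bar u\bigr).$$

The right side is the state of the permitted word $\omega\mathsf{GR}$. We take this as the new word, and the claim is proved.

*Passing to the limit.* Put $\varepsilon_{k+1}=e^{-C_1(k+1)^2}\varepsilon_k$, with $C_1$ large and depending only on $\bar s$. The three new exponents are at least $1$, so this absorbs the implied factors and restores (11). The new first exponent is at least $u$, so for large $C_1$ we also have

$$\ell_{k+1}\le\varepsilon_{k+1}^u\le\ell_k/(16m).$$

By (12), $f_k$ converges with all its derivatives to a function $f$ with the stated bounds and with minimizer $\alpha=\lim\alpha_k$. The first $k$ steps on $f$ coincide with those on $f_k$. Finally, by (13),

$$|z_k-\alpha|\ge\frac{\ell_k}{4m}-\sum_{j>k}\ell_j\ge\frac{\ell_k}{8m}\ge\varepsilon_{k+1}^u.$$

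Since $u\le U(s_1,\dots,s_k)$ and $\varepsilon_{k+1}\ge e^{-Ck^3}\varepsilon$ for $k\ge1$, we obtain (10). □

The two bounds combine into our main theorem. Write $\mathbf s^j$ for $j$ repetitions of $\mathbf s$.

**Theorem 4.** Fix a schedule $\mathbf s$ of length $N$, and let $M\ge3$.

(i) Let $E(\varepsilon)$ be the infimum, over all algorithms with schedule $\mathbf s$ and $z_0=0$, of the worst error $|z_N-\alpha|$ over functions satisfying Assumption 1(a) with $r=r_N$ and $|\alpha|\le\varepsilon$. Then

$$E(\varepsilon)\asymp\varepsilon^{U(\mathbf s)}\qquad(\varepsilon\to0).$$

This order is attained with every class $\mathcal T$ satisfying Assumption 1(b).

(ii) The limit $P(\mathbf s)=\lim_jU(\mathbf s^j)^{1/j}$ exists, and it is the best rate of $\{z_{jN}\}$ when $\mathbf s$ is repeated indefinitely, in the following sense. For each $P'<P(\mathbf s)$ there are an $r$ and an algorithm whose rate is at least $P'$ under Assumption 1, for small $\varepsilon$. No algorithm has rate greater than $P(\mathbf s)$ on all the functions described in Theorem 3.

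*Proof.* Part (i) follows from Theorems 2 and 3, after continuing the algorithm arbitrarily beyond step $N$.

For (ii), note that the concatenation of two words is a word. If the first ends with exponent $u$, its state is at least $u(1,1,0)$. A following $\mathsf G$ of size $s$ gives at least $u(s,s+1,1)$, which is at least $u$ times the state after a first step of size $s$. After the first step, the maps (6) are monotone and positively homogeneous. Hence

$$U(\mathbf s^{i+j})\ge U(\mathbf s^i)\,U(\mathbf s^j),$$

and the limit exists by Fekete's lemma. It is finite because $S_k\le(s_k+1)S_{k-1}$ for $k\ge2$. It exceeds $1$ because $U_0(\mathbf s^j)$ grows geometrically.

Choose $j$ with $U(\mathbf s^j)^{1/j}>\max\{1,P'\}$. Apply Theorem 2 to $\mathbf s^j$ repeatedly, each time replacing $\varepsilon$ by $K\varepsilon^{U(\mathbf s^j)}$, and report the result of the latest completed run. This gives rate at least $P'$. The last assertion follows from (10). □

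We now evaluate some cases. Let $P_0$ be defined like $P$, with $U_0$ in place of $U$, and let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. If no $s_k$ equals $1$, then $U=U_0$. Otherwise the two may differ.

**Theorem 5.**

(i) For $N\ge3$ single function values, $U=2F_{N-1}$, while $U_0=F_N$.

(ii) For $s\ge2$, $P(s,1)=s+2$, while $P_0(s,1)=\frac12\bigl(s+2+\sqrt{s^2+4s}\bigr)$.

(iii) For $s\ge2$, $P(s,1,1,1)\ge4s+2$, while $P_0(s,1,1,1)<3s+4$.

*Proof.* (i) For $k\ge2$, either letter gives $S_k\le S_{k-1}+u_{k-1}$ and $S_k+u_k\le2S_{k-1}+u_{k-1}$. For $\mathsf R$ this uses (8). By induction, $S_k\le F_{k+1}$ and $S_k+u_k\le F_{k+2}$, with equality for $\mathsf G\cdots\mathsf G$.

A word ending in $\mathsf G$ has $u_N=S_{N-1}\le F_N$. A word ending in $\mathsf{GR}$ has $u_N\le2S_{N-2}\le2F_{N-1}$. The word $\mathsf G\cdots\mathsf{GR}$ gives $\min\{2F_{N-1},F_N+F_{N-2}\}=2F_{N-1}$.

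(ii) Put $v=S-u$, so that $0\le v\le u$ by (7). Write $\mathsf G_s$ for a greedy step of size $s$. After the first step, (6) acts on $(u,v)$ by

$$\mathsf G_s:(su+v,\ u),\qquad\mathsf G_1\mathsf R:(2u+2v,\ u-v),\qquad\mathsf G_s\mathsf R:\bigl((s+2)u+v,\ 0\bigr)\quad(s\ge2).\tag{18}$$

Here the restriction $s\ge2$ applies to the last map only. Let $\Phi=(s+2)u+v$. The pair $\mathsf G_s\mathsf R$ changes $\Phi$ to $(s+2)\Phi$. The pair $\mathsf G_s\mathsf G_1$ changes it to $(s+2)\Phi-2u+v$, which is smaller. Since $\Phi\asymp u$, we get $P=s+2$. The matrix of $\mathsf G_s\mathsf G_1$ has trace $s+2$ and determinant $1$, which gives $P_0$.

(iii) By (18), $\mathsf G_s\mathsf G_1\mathsf G_1\mathsf R$ changes $u$ to $(4s+2)u+4v$. The matrix of $\mathsf G_s\mathsf G_1\mathsf G_1\mathsf G_1$ has trace $3s+4$ and determinant $1$. □

**TABLE 2.1**

| Data | Classical recursion | Optimal |
|---|---|---|
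| 4 function values | 3 | 4 |
| 5 function values | 5 | 6 |
| 6 function values | 8 | 10 |
| $(f,f')$, then $f$, repeated | 3.73 | 4 |
| $(f,f',f'')$, then $f$, repeated | 4.79 | 5 |

## 3. EFFICIENCY OF FIRST ORDER ALGORITHMS

Suppose that a step of size $1$ (a value of $f$) costs $1$, and that a step of size $2$ (such as $f$ and $f'$ at one point) costs $c>0$. The algorithm may choose between them adaptively. If $c_k$ is the cost of the first $k$ steps, its *efficiency index* is $\liminf_k\bigl|\log|z_k-\alpha|\bigr|^{1/c_k}$.

**Theorem 6.** The best efficiency index, in the sense of Theorem 4(ii), is

$$\kappa=\max\bigl\{\lambda_1,\ \lambda_2^{1/c},\ 4^{1/(1+c)}\bigr\}.$$

*Proof.* By Theorems 4 and 5, the three numbers are approached by repeating the schedules $(1)$, $(2)$ and $(2,1)$. By (10), it remains to prove that $U(s_1,\dots,s_k)\le3\kappa^{c_k}$.

Since $\lambda_1\lambda_2<4\le\kappa^{1+c}$, we can choose $\mu\in[\lambda_1,\kappa]$ and $\nu\in[\lambda_2,\kappa^c]$ with $\mu\nu=4$. Then $\mu<1.66$ and $\nu<2.48$, and

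$$\nu\le\mu^2,\qquad1+\mu\le\mu^2,\qquad1+2\nu\le\nu^2,\qquad4+\mu\le\nu^2,\qquad9\le4\nu.\tag{19}$$

For a linear form $L(u,v)$, put $a=L(1,0)$ and $b=L(1,1)$. Call $L$ *small* if

$$(a,\ b,\ a+b)\le(1,\ \nu/\mu,\ \nu).$$

The form $L=u$ is small. Every word splits into the four blocks listed below. Using (18), we compute the triple belonging to the composition of a small $L$ with each block.

| Block | New triple | Upper bound | Weight $w$ |
|---|---|---|---|
| $\mathsf G_1$ | $(b,\ a+b,\ a+2b)$ | $(\nu/\mu,\ \nu,\ \nu+\nu/\mu)$ | $\mu$ |
| $\mathsf G_2$ | $(a+b,\ 2a+b,\ 3a+2b)$ | $(\nu,\ 1+\nu,\ 1+2\nu)$ | $\nu$ |
| $\mathsf G_1\mathsf R$ | $(a+b,\ 4a,\ 5a+b)$ | $(\nu,\ 4,\ 4+\nu)$ | $\mu^2$ |
| $\mathsf G_2\mathsf R$ | $(4a,\ 5a,\ 9a)$ | $(4,\ 5,\ 9)$ | $\mu\nu$ |

By (19) and $\mu\nu=4$, each upper bound is at most $w(1,\nu/\mu,\nu)$. The composition is therefore $w$ times a small form.

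Start from $L=u$ at the end of the word, and work back through all blocks except the first. The first block leaves $(u,v)$ equal to $(1,0)$, $(1,1)$ or $(2,1)$, where a small form is at most $\nu<3$. The product of the weights is at most $\kappa^{c_k}$. □

**Remark.** The third term of $\kappa$ is strictly the largest exactly when

$$1.745\ldots=\frac{\log\lambda_2}{\log(4/\lambda_2)}<c<\frac{\log(4/\lambda_1)}{\log\lambda_1}=1.880\ldots$$

In this range, alternation with reflected nodes improves on the index given by (2) for $s=1,2$ and every $n$.

## 4. ALGORITHMS WITH FIXED MEMORY

The algorithm of Theorem 2 uses $M$ and has to be restarted. The next two use a sliding window of nodes, as in [1], and do not use $M$. Both start from a point $z_0$ with $|z_0-\alpha|\le\varepsilon^2$. We write $I(z,\ell)=[z-\ell,z+\ell]$, and $C$ denotes constants depending only on $s$, $n$ and $M$.

Let $s\ge2$ and $n\ge0$, and let $q$ be the positive root of

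$$t^{n+1}=(s+1)\sum_{j=0}^nt^j.\tag{20}$$

Put $\eta_i=\varepsilon^{1+q^i}$. The *reflected algorithm* uses pairs consisting of an $s$-fold node $x_j$ and a simple node $y_j$. Initially $x_j=z_0+2\eta_j$ and $y_j=z_0-2\eta_j$ for $-n-1\le j<0$. Iteration $i\ge0$ has two parts.

1. Add $x_i=z_i+2\eta_i$, interpolate, and let $z_i'$ be the estimate on $I(z_i,\eta_i)$.
2. Delete the oldest pair, and let $V$ be the polynomial of the remaining nodes. Add $y_i=z_i'+V(z_i')/V'(z_i')$, interpolate, and let $z_{i+1}$ be the estimate on $I(z_i',\eta_i^2)$.

**Theorem 7.** Let Assumption 1 hold with $r=(s+1)(n+1)+s$. For small $\varepsilon$ the reflected algorithm is well defined, and $x_i\to\alpha$ with Q-rate exactly the root $q$ of (20).

*Proof.* With $m=(s+1)(n+1)$, equation (20) gives

$$\prod_{j=0}^n\eta_{i-j}^{s+1}=\varepsilon^{m-1}\eta_{i+1}.\tag{21}$$

Assume inductively that $|z_i-\alpha|\le\eta_i$, and that for $j<i$ the nodes $x_j,y_j$ are at distances between $\eta_j/(2s)$ and $3\eta_j$ from $\alpha$. Then $\eta_i\le x_i-\alpha\le3\eta_i$. By (5), and (21) with $i-1$ in place of $i$,

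$$|z_i'-\alpha|\le C\eta_i^{s-1}\varepsilon^{m-1}\eta_i\le\eta_i^2.$$

As $\varepsilon\to0$, we have $\eta_i/\eta_{i-1}\to0$ uniformly in $i\ge0$. The node $x_i$ therefore dominates $V'(z_i')/V(z_i')$, and

$$y_i-\alpha=-(1+o(1))(x_i-\alpha)/s.$$

So $y_i$ is at the required distance.

The new node polynomial $W$ has $W'(z_i')=0$. On $I(z_i',\eta_i^2)$, both $|W|$ and $\eta_i^2|W''|$ are at most $C$ times the product in (21). The same is then true of $|W'|$, and (5) gives $|z_{i+1}-\alpha|\le C\varepsilon^{m-1}\eta_{i+1}\le\eta_{i+1}$. This completes the induction. The assertion on the rate follows because $\eta_{i+1}/\eta_i^q$ does not depend on $i$. □

Equation (20) is Traub's equation [11] for root finding with $s+1$ data per point. Its root tends to the optimal value $s+2$ as $n\to\infty$.

We now return to the evaluations of [1], namely one each of $f,f',\dots,f^{(s-1)}$ per iteration. We take the derivatives first, and then the function value at another point. Let $s\ge2$ and $n\ge1$. For $t\ge2$ put

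$$\Sigma(t)=\sum_{j=1}^nt^{-j},\qquad\beta(t)=\frac{(s-1)(1+\Sigma(t))}{1-\Sigma(t)/t}>1,$$

and consider the equation

$$t=(s-1)(1+\Sigma(t))+\beta(t)\Sigma(t).\tag{22}$$

Its right side decreases with $t$. Replacing $\beta$ by $1$ turns (22) into (2), whose root satisfies $p\ge s\ge2$. Thus (22) has a unique root $q\ge2$, and $q>p$. Writing $\Sigma$ and $\beta$ for the values at $q$, we have

$$\beta=(s-1)(1+\Sigma)+\beta\Sigma/q<q.\tag{23}$$

Put $\eta_i=\varepsilon^{1+q^i}$ and $\delta_i=\varepsilon^{1+\beta q^i}$, so that $\eta_i>\delta_i>\eta_{i+1}$. In the *staggered algorithm*, $T$ matches $f$ at the latest $n+1$ points $x_j$, and matches $f',\dots,f^{(s-1)}$ at the latest $n+1$ points $y_j$. These are $s(n+1)$ conditions, as in [1]. Initially $y_j=z_0-2\eta_j$ and $x_j=z_0+2\delta_j$ for $-n-1\le j<0$. Iteration $i\ge0$ has two parts.

1. Put $y_i=z_i-2\eta_i$, interpolate, and let $z_i'$ be the estimate on $I(z_i,\eta_i)$.
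2. Put $x_i=z_i'+2\delta_i$, interpolate, and let $z_{i+1}$ be the estimate on $I(z_i',\delta_i)$.

**Theorem 8.** Let $s\ge2$ and $n\ge1$, and let Assumption 1 hold with $r=s(n+1)$. For small $\varepsilon$, the staggered algorithm satisfies $y_i<\alpha<x_i$, and both sequences converge to $\alpha$ with Q-rate exactly the root $q>p$ of (22). As $n\to\infty$, this root increases to

$$\tfrac12\bigl(s+\sqrt{s^2+4s}\bigr)>\lambda_s.$$

*Proof.* We show by induction that $|z_i-\alpha|\le\eta_i$ and $|z_i'-\alpha|\le\delta_i$. As long as these bounds hold, all nodes, including the initial ones, satisfy

$$\eta_j\le\alpha-y_j\le3\eta_j,\qquad\delta_j\le x_j-\alpha\le3\delta_j.\tag{24}$$

For small $\varepsilon$, the $y_j$ are then strictly increasing and the $x_j$ strictly decreasing.

Let $h=f-T$. By Rolle's theorem, $h'$ has a zero in each of the $n$ gaps $(x_{j+1},x_j)$ of the window. These zeros lie to the right of $\alpha$, so they differ from the $(s-1)$-fold zeros at the $y_j$. Altogether we have $r-1$ zeros $\zeta$ of $h'$, counted with multiplicity, and so

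$$|h'(t)|\le2M\prod_\zeta|t-\zeta|.$$

The same count shows that the interpolation problem is uniquely solvable in polynomials of degree less than $r$.

The first inequality of (5), together with (24) and (23), gives

$$|z_i'-\alpha|\le C\prod_{j=0}^n\eta_{i-j}^{s-1}\prod_{j=2}^{n+1}\delta_{i-j}=C\varepsilon^{r-2}\delta_i\le\delta_i.$$

After $x_i$ enters the window, (22) gives in the same way

$$|z_{i+1}-\alpha|\le C\prod_{j=0}^n\eta_{i-j}^{s-1}\prod_{j=1}^{n}\delta_{i-j}=C\varepsilon^{r-2}\eta_{i+1}\le\eta_{i+1}.$$

Here we used $r\ge4$. This completes the induction, and (24) gives the bracket and the rate.

Finally, the right side of (22) increases with $n$. In the limit $\Sigma(t)=1/(t-1)$, and (22) reduces to $t^2=s(t+1)$. □

**Remark.** Theorem 8 does not conflict with Theorem 4. The staggered algorithm takes derivatives without the function value, and it makes two successive decisions in each iteration.

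## 5. NUMERICAL EXAMPLES

The effect of (4) can be checked by hand. Let $f(x)=x^2+x^3+x^4$, so that $\alpha=0$, and take the nodes $\varepsilon,2\varepsilon,3\varepsilon$. The interpolating parabola has its minimum at $z\sim\frac{11}2\varepsilon^2$. After a fourth node is added, the interpolating cubic is $f-W_4$. In both cases below, its stationary point near $0$ is asymptotic to $W_4'(0)/2$.

If the fourth node is $z$, then $W_4'(0)\sim-6\varepsilon^3$, and the error is asymptotic to $-3\varepsilon^3$.

The reflected node is asymptotic to $-\frac6{11}\varepsilon$. With it, $W_4''(0)\sim\frac{170}{11}\varepsilon^2$ and $W_4'(0)\sim-zW_4''(0)\sim-85\varepsilon^4$. The error is then asymptotic to $-\frac{85}2\varepsilon^4$.

Table 5.1 compares the roots of (2) and (22), which belong to the same evaluations per iteration.

**TABLE 5.1**

| $s$ | $n$ | Rate $p$ of [1] | Staggered rate $q$ |
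|---|---|---|---|
| 2 | 1 | 2 | 2.25 |
| 2 | 2 | 2.27 | 2.58 |
| 2 | $\infty$ | 2.41 | 2.73 |
| 3 | 1 | 3 | 3.41 |
| 3 | 2 | 3.22 | 3.70 |
| 3 | $\infty$ | 3.30 | 3.79 |

## 6. CONCLUDING REMARKS

The freedom to choose the interpolating class, which is the main message of [1], persists at the optimal order for every schedule. The placement of the nodes does affect the order. A single function value is sometimes best spent away from the current estimate, and Theorem 4 shows that (4) is the only such placement ever needed.

All our results are local and assume exact arithmetic and a known bound on the initial error. The lower bound covers deterministic algorithms using Hermite data. It does not cover derivatives evaluated without the function value, and we have not proved that the rate of Theorem 8 is the best possible. That algorithm has the same evaluation cost as the one in [1] only when $f$ and its derivatives are charged separately. When $f$ comes as a by-product of $f'$, Theorem 6 gives the appropriate comparison.
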